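# The exact price of time consistency in optimal control problems with Bolza and maximum running costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study finite horizon optimal control problems with several nonnegative objectives, each of them a Bolza cost or a maximum running cost. The data are locally Lipschitz, the dynamics is convexified, and a monotone norm of the cost vector selects a compromise between the objectives. The price of time consistency is the least $\rho$ such that every problem has, from every initial condition, a trajectory whose tails are all optimal within the factor $\rho$. For one Bolza cost and one maximum running cost, we prove that the price is exactly 2 for every monotone norm. Hence the auxiliary variables of the Hamilton-Jacobi approach of Chorobura and Zidani can be dropped at the cost of a factor 2, and in the worst case of no smaller factor. With $n$ objectives, the largest price over all norms and natures of the objectives is $\min(n,4)$, while the corresponding constant for memoryless feedback is $n$. We also compute the price of the Chebyshev and weighted sum scalarizations for any number of objectives of each nature. All lower bounds come from smooth examples with two state variables and one control.

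## KEYWORDS

Multi-objective optimal control; Maximum running cost; Time consistency; Feedback synthesis; Lower bounds.

## 1 Introduction

When a control problem has a single objective, in Bolza form or of maximum type, dynamic programming provides trajectories that remain optimal from every point they visit [4, 5]. The value function solves a Hamilton-Jacobi-Bellman (HJB) equation in the state space, and decisions can be based on the current time and state alone.

With several objectives, a point of the Pareto front is usually selected by a scalarization [20]. A weighted sum of Bolza costs is again a Bolza cost, so the classical theory applies to it [21]. To reach the whole front, the methods of [11, 18] enlarge the state space.

Chorobura and Zidani [9] treat two objectives of different nature,
$$\Phi=\varphi(\mathbf y(T))+\int_t^T\ell(\mathbf y(s),\mathbf u(s))\,ds,\qquad \Psi=\max_{s\in[t,T]}\psi(\mathbf y(s)).$$
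They recover the Pareto front and the Pareto trajectories of the convexified problem from the function
$$w(t,x,z_1,z_2)=\min\big[(\Phi-z_1)\vee(\Psi-z_2)\big],\tag{1}$$
and they stress that the added variables are what yields a dynamic programming principle. These variables raise the dimension of the HJB equation, and the controller has to store them. One of the two is redundant, because $w(t,x,z_1+c,z_2+c)=w(t,x,z_1,z_2)-c$. We ask how much is lost when both are removed. A controller without memory cannot tell a point that it has reached from a point where it starts. If it is nearly optimal from every initial condition, then all tails of its trajectories are nearly optimal. The question therefore leads to a quantitative form of time consistency.

It is well known that time consistency can fail, and that it can be restored by enlarging the state, by letting the criterion evolve, or by using set-valued value functions [8, 14, 17]. Jones and Peet [13] describe a class of criteria that need no augmentation. In networks, the failure for a combination of additive and bottleneck metrics is discussed in [22]. Among quantitative works, the closest in spirit is that of Iancu, Petrik and Subramanian [12], who approximate inconsistent risk measures by consistent ones up to a factor. Kleinberg and Oren [16] bound the loss of a present-biased agent. It is also known that weighted sums approximate $n$ nonnegative objectives within a factor $n$, see [6]. To our knowledge, the best factor achievable along all tails of a trajectory has not been determined, even for two objectives.

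In this work we determine this factor, in the worst case over problems with nonnegative, locally Lipschitz costs and convexified dynamics. Put $w_0=w(\cdot,\cdot,0,0)$. For the problem of [9], the bounds $\Phi\le\alpha w_0$ and $\Psi\le\beta w_0$ can always be kept along all tails if and only if $1/\alpha+1/\beta\le1$. For $p$ Bolza costs and $q$ maximum running costs, with $n=p+q$, the results involve the numbers
$$\rho_m=\min_{0<\theta\le1}\frac{1+\theta+\dots+\theta^{m-1}}{\theta}.\tag{2}$$
Their first values are $1,\ 2,\ 3,\ 3.61\ldots,\ 3.83\ldots$, and the choice $\theta=1/2$ shows that all of them are smaller than 4.

| Objectives | Monotone norm | Price |
|---|---|---|
| $p=q=1$ | every norm | $2$ |
| any $p,q$ | Chebyshev | $\rho_{p+\min(q,1)}$ |
| any $p,q$ | weighted sum | $\rho_{q+\min(p,1)}$ |
| $p=0$ or $q=0$ | worst norm | $\rho_n$ |
| $p\ge2$ and $q\ge2$ | worst norm | $4$ |

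So the price never exceeds 4, however many objectives there are. In contrast, memoryless feedback can be forced to lose a factor $n$.

Section 2 recalls what is needed about scalarization, and Section 3 formulates the problem. In Section 4 a feedback is derived from an auxiliary problem in the original state space. Section 5 turns finite trees into smooth control problems, and Section 6 settles the bi-objective case. A reconstruction procedure for any number of objectives is given in Section 7, and the matching examples in Section 8. Section 9 contains final remarks.

**Notations.** Vectors are compared componentwise, and $\mathbb R^n_+=\{z\ge0\}$. We write $e_1,\dots,e_n$ for the canonical basis, $\mathbf 1=(1,\dots,1)$, $a\vee b=\max(a,b)$ and $\gamma_m(\theta)=1+\theta+\dots+\theta^{m-1}$. Empty sums and empty maxima are zero. The vector $z\oplus z'$ has coordinates $z_i+z_i'$ for $i\le p$ and $z_i\vee z_i'$ for $i>p$. On $\mathbb R^n_+$ this operation is associative, commutative and monotone, and $z\le z\oplus z'\le z+z'$.

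## 2 Pareto optimality and scalarization

**Definition 2.1.** *A norm on $\mathbb R^n$ is monotone if $0\le z\le z'$ implies $\|z\|\le\|z'\|$.*

Let $Z\subset\mathbb R^n_+$ be a set of attainable costs. A point of $Z$ is weak Pareto optimal if no point of $Z$ is strictly smaller in every coordinate. Every minimizer of a monotone norm over $Z$ has this property. Conversely, a weak Pareto point $z^*$ with positive coordinates minimizes the monotone norm $\max_i|z_i|/z_i^*$.

The Chebyshev and weighted sum methods correspond to $|z|_\infty=\max_i|z_i|$ and $|z|_1=\sum_i|z_i|$, since positive weights can be absorbed in the costs. The next lemma compares any monotone norm with these two. It is a finite-dimensional case of Lozanovskii's factorization [19].

**Lemma 2.2.** *For every monotone norm there is $\lambda\in(0,\infty)^n$ such that*
$$\frac1n\sum_i\lambda_iz_i\le\|z\|\le\max_i\lambda_iz_i\qquad\forall z\in\mathbb R^n_+.\tag{3}$$

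*Proof.* Let $z^*$ maximize $\prod_iz_i$ on the compact convex set $B=\{z\ge0:\|z\|\le1\}$, and put $\lambda_i=1/z_i^*$. The second inequality follows from $z\le(\max_i\lambda_iz_i)z^*$. The optimality condition for $\sum_i\log z_i$ at $z^*$ gives $\sum_i\lambda_i(z_i-z_i^*)\le0$ on $B$. By homogeneity this is the first inequality. $\square$

## 3 Problem statement

Let $T>0$ and let $U$ be a nonempty compact subset of a Euclidean space. Consider the system $\dot{\mathbf y}=f(\mathbf y,\mathbf u)$ in $\mathbb R^N$, with measurable controls $\mathbf u(s)\in U$. The objectives $1,\dots,p$ are Bolza costs with data $(\ell_i,\varphi_i)$. The objectives $p+1,\dots,n$ are maximum running costs with data $\psi_i$. Throughout, a *problem* is a set of data satisfying the following hypotheses.

**(H₁)** $f$ is continuous. It is locally Lipschitz in $x$ and has at most linear growth in $x$, both uniformly in $u$.

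**(H₂)** Each $\ell_i$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. Each $\varphi_i$ and each $\psi_i$ is locally Lipschitz.

**(H₃)** The functions $\ell_i$, $\varphi_i$ and $\psi_i$ are nonnegative.

Hypothesis (H₃) is not made in [9]. We need it because we compare costs by their ratios.

As in [9], we convexify the dynamics. Let $\mathcal S(t,x)$ be the set of absolutely continuous maps $\xi=(\mathbf y,\mathbf c):[t,T]\to\mathbb R^N\times\mathbb R^p$ with $\xi(t)=(x,0)$ and
$$\dot\xi(s)\in\operatorname{co}\big\{(f,\ell_1,\dots,\ell_p)(\mathbf y(s),u):u\in U\big\}\quad\text{a.e.}$$
This set is nonempty and compact for uniform convergence. By the Filippov-Ważewski theorem, the trajectories of the original system are dense in it [3].

The *tail* of $\xi$ at time $s$ is the restriction of $(\mathbf y,\mathbf c-\mathbf c(s))$ to $[s,T]$. It belongs to $\mathcal S(s,\mathbf y(s))$, and replacing it by any other element of that set gives an element of $\mathcal S(t,x)$. Its cost $J(s;\xi)\in\mathbb R^n_+$ is defined by
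$$J_i(s;\xi)=\varphi_i(\mathbf y(T))+\mathbf c_i(T)-\mathbf c_i(s)\quad(i\le p),\qquad J_i(s;\xi)=\max_{\tau\in[s,T]}\psi_i(\mathbf y(\tau))\quad(i>p),$$
and is continuous in $(s,\xi)$. Let $K(s,s';\xi)$ be the vector defined in the same way on $[s,s']$, without the final costs. Then
$$J(s;\xi)=K(s,s';\xi)\oplus J(s';\xi),\qquad s\le s'.\tag{4}$$

Given a monotone norm, put
$$V(t,x)=\min_{\xi\in\mathcal S(t,x)}\|J(t;\xi)\|.$$
By density, $V$ is also the infimum over ordinary controls, so it is continuous by Gronwall's lemma. For $p=q=1$ and the norm $|\cdot|_\infty$, it is the function $w_0$. (The inclusion in [9] also has a slack variable, which can only increase $\Phi$ and does not affect (1).)

**Definition 3.1** (Price of time consistency). *A trajectory $\xi\in\mathcal S(t,x)$ is $\rho$-consistent if*
$$\|J(s;\xi)\|\le\rho\,V(s,\mathbf y(s))\qquad\forall s\in[t,T].\tag{5}$$
*The price $\pi(p,q,\|\cdot\|)$ is the infimum of the numbers $\rho\ge1$ such that, in every problem with $p$ Bolza costs and $q$ maximum running costs, every set $\mathcal S(t,x)$ contains a $\rho$-consistent trajectory.*

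The sets of $\rho$-consistent trajectories are compact and nested, so this infimum is attained.

**Definition 3.2** (Synthesis). *A synthesis is a family $\xi_{t,x}=(\mathbf y_{t,x},\mathbf c_{t,x})\in\mathcal S(t,x)$, indexed by $[0,T]\times\mathbb R^N$, such that the tail of $\xi_{t,x}$ at any time $s$ is $\xi_{s,\mathbf y_{t,x}(s)}$. It has factor $\rho$ if $\|J(t;\xi_{t,x})\|\le\rho V(t,x)$ for all $(t,x)$.*

This is our notion of memoryless feedback, and it requires no regularity in $(t,x)$. Every trajectory of a synthesis with factor $\rho$ is $\rho$-consistent.

**Remark 3.3.** Suppose that a $\rho$-consistent trajectory exists and let $\varepsilon>0$. By density and continuity, some trajectory of the original system satisfies (5) up to an additive error $\varepsilon$. Thus our upper bounds on the price carry over, with this error, to the original problem. Our examples have convex velocity sets, so for them the two problems coincide.

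## 4 Auxiliary control problem in the original state space

Fix $\lambda\in(0,\infty)^n$. Put $\mathbf c^\lambda=\sum_{i\le p}\lambda_i\mathbf c_i$, define $\ell^\lambda$ and $\varphi^\lambda$ in the same way, and put $\psi^\lambda=\max_{i>p}\lambda_i\psi_i$. Consider the criterion
$$R(s;\xi)=\big[\mathbf c^\lambda(T)-\mathbf c^\lambda(s)+\varphi^\lambda(\mathbf y(T))\big]\vee\max_{\tau\in[s,T]}\big[\mathbf c^\lambda(\tau)-\mathbf c^\lambda(s)+\psi^\lambda(\mathbf y(\tau))\big].$$
Its value function $W(t,x)=\min_{\xi\in\mathcal S(t,x)}R(t;\xi)$ is continuous, for the same reason as $V$. By (H₃),
$$\max_i\lambda_iJ_i(s;\xi)\le R(s;\xi)\le\sum_i\lambda_iJ_i(s;\xi).\tag{6}$$
Moreover, for $s\le s'$,
$$R(s;\xi)=\max_{\tau\in[s,s']}\big[\mathbf c^\lambda(\tau)-\mathbf c^\lambda(s)+\psi^\lambda(\mathbf y(\tau))\big]\vee\big[\mathbf c^\lambda(s')-\mathbf c^\lambda(s)+R(s';\xi)\big].\tag{7}$$

**Remark 4.1.** Criteria with a monotone recursion such as (7) are classical, see [2, 5, 13]. The associated HJB equation, which is not used in the proofs, is
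$$\min\Big(-\partial_tW+\max_{u\in U}\big(-f\cdot D_xW-\ell^\lambda\big),\ W-\psi^\lambda\Big)=0,\qquad W(T,\cdot)=\varphi^\lambda\vee\psi^\lambda .$$
It is posed on $[0,T]\times\mathbb R^N$, with no additional variable.

**Theorem 4.2.** *Under (H₁)–(H₃), for every $\lambda\in(0,\infty)^n$ there is a synthesis such that, for all $(t,x)$,*
$$\max_i\lambda_iJ_i(t;\xi_{t,x})\le W(t,x)\le\min_{\xi\in\mathcal S(t,x)}\sum_i\lambda_iJ_i(t;\xi).\tag{8}$$
*In particular, for every monotone norm there is a synthesis with factor $n$.*

*Proof.* By (6), it suffices to find a synthesis made of minimizers of $R$. The last assertion then follows from (8) and Lemma 2.2.

**Step 1.** Let $\mathcal O_0(t,x)$ be the set of $\xi\in\mathcal S(t,x)$ such that $R(s;\xi)=W(s,\mathbf y(s))$ for all $s\in[t,T]$. For each $s$ this is a closed condition. Given $s_1<\dots<s_k$, take any trajectory and replace successively its tails at $s_1,\dots,s_k$ by minimizers of $R$. By (7), each replacement preserves the condition at the earlier times. Compactness then shows that $\mathcal O_0(t,x)\ne\emptyset$. Using (7) again, the family $\mathcal O=\mathcal O_0$ has the following properties.

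- (a) Each $\mathcal O(t,x)$ is nonempty and compact.
- (b) If $\xi\in\mathcal O(t,x)$, its tail at $s$ belongs to $\mathcal O(s,\mathbf y(s))$.
- (c) Replacing this tail by any element of $\mathcal O(s,\mathbf y(s))$ gives an element of $\mathcal O(t,x)$.

**Step 2.** We break ties by Krylov's method of successive minimization, as in [7]. Let $\Lambda_1,\Lambda_2,\dots$ enumerate the functionals $\xi\mapsto\int_t^T\tau^k\dot\xi_j(\tau)\,d\tau$, for integers $k\ge0$ and $1\le j\le N+p$. They are continuous, as integration by parts shows. They are additive under concatenation, and they separate the elements of $\mathcal S(t,x)$.

Let $\mathcal O_l(t,x)$ be the set of minimizers of $\Lambda_l$ on $\mathcal O_{l-1}(t,x)$. If $\mathcal O_{l-1}$ satisfies (a)–(c), so does $\mathcal O_l$. Indeed, (a) is clear. A tail that did not minimize $\Lambda_l$ could be replaced by a better one, which proves (b). Then (c) follows from additivity.

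The set $\bigcap_l\mathcal O_l(t,x)$ therefore has exactly one element $\xi_{t,x}$. By (b), these elements form a synthesis. $\square$

## 5 Control problems built from trees

All our examples have the following form. Take an integer $D\ge1$, numbers $d_1,\dots,d_D>0$, and smooth maps $h_1,\dots,h_D:\mathbb R\to\mathbb R^n_+$ that are bounded together with their derivatives. Fix smooth functions $\eta,\chi\ge0$, supported in $(0,1)$ and $(1,3)$ respectively, with $\int\eta=\int\chi=\max\chi=1$. The *staged problem* has horizon $T=3D$, control set $U=[-1,1]$, state $(\tau,\zeta)\in\mathbb R^2$, zero final costs, and
$$\dot\tau=1,\qquad\dot\zeta=u\sum_{j=1}^Dd_j\,\eta(\tau-3j+3),$$
$$(\ell_1,\dots,\ell_p,\psi_{p+1},\dots,\psi_n)=\sum_{j=1}^D\chi(\tau-3j+3)\,h_j(\zeta).$$
It satisfies (H₁)–(H₃), as well as the hypotheses of [9].

Write $[j,\zeta]$ for the initial condition with time $3j$ and state $(3j,\zeta)$. Along a trajectory from $[j,\zeta_j]$, let $\zeta_l$ be the position at time $3l$. The possible sequences are exactly those with $|\zeta_l-\zeta_{l-1}|\le d_l$. Since the position is constant while costs are incurred,
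$$J(3j;\xi)=h_{j+1}(\zeta_{j+1})\oplus\dots\oplus h_D(\zeta_D).\tag{9}$$

By a *tree* we mean a finite rooted tree in which each node has at most two children and each edge has a label in $\mathbb R^n_+$. The cost of a path is the $\oplus$-sum of its labels. A *branch* is a path from the root to a leaf. Given a monotone norm, $\nu(v)$ denotes the least norm of the cost of a path from the node $v$ down to a leaf. We write $\nu(\mathcal T)$ for its value at the root of $\mathcal T$.

Let $\rho>0$, and let $\sigma:\mathbb R^n_+\to\mathbb R_+$ be nondecreasing and positively homogeneous of degree one, with $\sigma(\mathbf 1)>0$. Except in Section 6, we apply what follows with $\sigma=\|\cdot\|$.

**Definition 5.1.** *A branch is good if, for each node $v$ on it, the cost $z$ of its part below $v$ satisfies $\sigma(z)\le\rho\,\nu(v)$.*

**Proposition 5.2.** *Suppose that some tree has no good branch. Then there are a staged problem and $\varepsilon>0$ such that every trajectory $\xi$ from $[0,0]$ has a time $s$ with*
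$$\sigma(J(s;\xi))\ge\rho\,V(s,\mathbf y(s))+\varepsilon .$$

*Proof.* **Step 1.** Add edges with label $0$ below leaves, and duplicate each only child together with its edge and its subtree. This creates no good branch, so we may suppose that the tree $\mathcal T$ is complete binary of depth $D\ge1$. There are finitely many branches, so for some $\varepsilon>0$ each of them has a node $v$ with $\sigma(z)\ge\rho\nu(v)+\varepsilon$. Choose $M$ larger than all coordinates of all labels, with $M\sigma(\mathbf 1)\ge\rho\nu(\mathcal T)+\varepsilon$.

Identify the nodes of depth $j$ with the words $\omega\in\{-1,1\}^j$. Let $I_\omega$ be the closed interval with center $\zeta_\omega=\sum_{i\le j}\omega_i10^{-i}$ and radius $10^{-j-1}$. Distinct centers of depth $j$ are at least $2\cdot10^{-j}$ apart, so these intervals are disjoint.

For $j\ge1$ let $z_\omega$ be the label of the edge entering $\omega$. Put $d_j=2\cdot10^{-j}$ and choose a smooth $h_j$ such that
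$$h_j(\zeta_\omega)=z_\omega,\qquad h_j\ge z_\omega\ \text{ on }I_\omega,\qquad h_j=M\mathbf 1\ \text{ outside the intervals of depth }j.$$

**Step 2.** Let $\omega$ have depth $j-1<D$ and let $\zeta\in I_\omega$. The centers of both children of $\omega$ are within distance $d_j$ of $\zeta$. By moving from center to center, one realizes the cost of any path from $\omega$ to a leaf. Hence
$$V[j-1,\zeta]\le\nu(\omega).\tag{10}$$
On the other hand, every position reachable from $\zeta$ at stage $j$ is within $3\cdot10^{-j}$ of $\zeta_\omega$. The intervals of depth $j$ with another parent are at distance more than $18\cdot10^{-j}$ from $\zeta_\omega$, so they cannot be reached.

**Step 3.** Consider a trajectory from $[0,0]$. If some $\zeta_j$ lies outside the intervals of depth $j$, then $J(0;\xi)\ge M\mathbf 1$. By (10) and the choice of $M$, we can take $s=0$.

Otherwise, by Step 2, the intervals visited form a branch. At its node of depth $j$, (9) shows that $J(3j;\xi)$ is at least the cost of the remaining part of the branch. The choice of $\varepsilon$ and (10) give the conclusion at one of the times $3j$. $\square$

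Trees will be assembled by three operations.

- The tree $z\cdot\mathcal T$ has a new root, joined to the root of $\mathcal T$ by an edge with label $z$.
- The tree $c\,\mathcal T$, for $c>0$, has all its labels multiplied by $c$.
- The tree $\mathcal T\sqcup\mathcal T'$ has a new root, joined to both old roots by edges with label $0$.

**Lemma 5.3.**

*(i) The trees $\mathcal T$ and $c\,\mathcal T$ have the same good branches. The part of a good branch below a node is a good branch of the subtree rooted there.*

*(ii) Suppose that the cost $z$ of every good branch of $\mathcal T$ satisfies $\sigma(z)>\rho\,\nu(\mathcal T')$. Then every good branch of $\mathcal T\sqcup\mathcal T'$ passes through $\mathcal T'$.*

*Proof.* Assertion (i) holds by homogeneity, and because $\nu(v)$ depends only on the subtree rooted at $v$. For (ii), apply Definition 5.1 at the new root and use $\nu(\mathcal T\sqcup\mathcal T')\le\nu(\mathcal T')$. $\square$

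In case (ii), no good branch can use $\mathcal T$. The branches of $\mathcal T$ still count in the value $\nu$ at every node that is later placed above it. All our tree constructions iterate this effect.

## 6 Characterization of the price of the bi-objective problem

In this section $p=q=1$. We write $J=(\Phi,\Psi)$, and recall that $w_0=\min(\Phi\vee\Psi)$.

**Theorem 6.1.** *Let $\alpha,\beta>0$.*

*(i) If $1/\alpha+1/\beta\le1$, every problem satisfying (H₁)–(H₃) has a synthesis whose trajectories all satisfy*
$$\Phi(s;\xi)\le\alpha\,w_0(s,\mathbf y(s)),\qquad\Psi(s;\xi)\le\beta\,w_0(s,\mathbf y(s))\qquad\forall s\in[t,T].\tag{11}$$

*(ii) If $1/\alpha+1/\beta>1$, there is a staged problem in which no trajectory from $[0,0]$ satisfies (11). More precisely, put $a=\beta/(\alpha+\beta)$. For some $\varepsilon>0$, every such trajectory has a time $s$ with*
$$\Big(\frac{\Phi(s;\xi)}\alpha\Big)^{a}\Big(\frac{\Psi(s;\xi)}\beta\Big)^{1-a}\ge w_0(s,\mathbf y(s))+\varepsilon.\tag{12}$$

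*Proof.* (i) Apply Theorem 4.2 with $\lambda=(1/\alpha,1/\beta)$. The right-hand side of (8) is then at most $w_0$, and the tails of a trajectory of the synthesis belong to the synthesis.

(ii) We use Proposition 5.2 with the norm $|\cdot|_\infty$, with $\rho=1$, and with $\sigma(z)=(z_1/\alpha)^a(z_2/\beta)^{1-a}$. Put $\mu=1/\alpha+1/\beta$, so that $1/\alpha=a\mu$ and $1/\beta=(1-a)\mu$. Choose $\delta\in(0,1)$ with $\mu(1-\delta)^2>1$.

For $k>0$, the weighted inequality of arithmetic and geometric means gives
$$1-\delta+k\ge\Big(\frac{1-\delta}a\Big)^a\Big(\frac k{1-a}\Big)^{1-a}.$$
Since $\sigma(k,1)=\mu\,a^a(1-a)^{1-a}k^a$, it follows that
$$\sigma(k,1)\,(1-\delta+k)\ge\mu(1-\delta)^ak\ge\mu(1-\delta)\,k.\tag{13}$$

Say that a tree has property $P(k)$ if it has a branch of cost at most $(\delta,1)$, while all its good branches have Bolza cost at least $k$. A single edge with label $(\delta,0)$ has property $P(\delta)$. Suppose that $\mathcal T$ has property $P(k)$. Put $c=(1-\delta)\sigma(k,1)$ and
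$$\mathcal A=(0,1)\cdot\mathcal T,\qquad\mathcal B=c\,\big((1-\delta,0)\cdot\mathcal T\big).$$

The second objective is a maximum, so $\mathcal A$ still has a branch of cost at most $(\delta,1)$. The good branches of $\mathcal A$ have cost at least $(k,1)$. The tree $\mathcal B$ has a branch of cost at most $(c,c)$, so $\nu(\mathcal B)\le c<\sigma(k,1)$.

By Lemma 5.3, every good branch of $\mathcal A\sqcup\mathcal B$ passes through $\mathcal B$. By (13), its Bolza cost is at least
$$c\,(1-\delta+k)\ge\mu(1-\delta)^2k.$$
Hence $\mathcal A\sqcup\mathcal B$ has property $P(\mu(1-\delta)^2k)$.

After finitely many steps we obtain a tree $\mathcal T$ with property $P(k)$ and $\sigma(k,1)>1$. The tree $(0,1)\cdot\mathcal T$ has $\nu\le1$, and a good branch of it would have cost at least $(k,1)$. So it has no good branch, and Proposition 5.2 gives (12). $\square$

Since (12) bounds a geometric mean from below, the same example serves for all monotone norms after a change of units.

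**Theorem 6.2.** *For every monotone norm on $\mathbb R^2$,*
$$\pi(1,1,\|\cdot\|)=2.$$
*Every problem satisfying (H₁)–(H₃) has a synthesis with factor 2. For each $\rho\in[1,2)$, some staged problem has no $\rho$-consistent trajectory from $[0,0]$, and hence no synthesis with factor $\rho$.*

*Proof.* The upper bound is Theorem 4.2. Let $1\le\rho<2$, and take the problem of Theorem 6.1(ii) with $\alpha=\beta=\rho$. Every trajectory from $[0,0]$ has a time at which $\sqrt{\Phi\Psi}\ge\rho w_0+\rho\varepsilon$.

Let $\lambda$ be given by Lemma 2.2, and divide $\ell$ by $\lambda_1$ and $\psi$ by $\lambda_2$. By (3), the cost $J'$ and the value function $V'$ of the new problem satisfy
$$\|J'\|\ge\tfrac12(\Phi+\Psi)\ge\sqrt{\Phi\Psi},\qquad V'\le w_0.$$
At the same time, therefore, $\|J'\|\ge\rho V'+\rho\varepsilon$. $\square$

**Remark 6.3.** For two Bolza costs the weighted sum has price 1, and for two maximum running costs the Chebyshev norm has price 1. For one cost of each nature, no monotone norm does better than 2. This is a quantitative sense in which the two objectives of [9] are of different nature.

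**Remark 6.4.** The lower bound concerns the tails of a single trajectory, so it applies to controllers with any amount of memory. It does not conflict with [9], where optimality is measured from the initial time only. It shows that such optimality requires tails that may be far from optimal, for the same norm, at their own starting points.

## 7 Reconstruction of consistent trajectories

We return to $n=p+q$ objectives. The factor $n$ of Theorem 4.2 can be improved by following an optimal plan, and replacing it only when what remains of it has become much more expensive than the current optimum. In its simplest form this is the doubling method of online computation [10]. A related switching rule appears in [15]. To obtain the sharp constants we measure the remaining plan by a suitable function, which need not be a multiple of the norm.

**Definition 7.1.** *Let $0<\theta<1$ and $k\ge1$. A $(\theta,k)$-gauge is a continuous function $S$ on $\mathbb R^n_+$, with $\|z\|\le S(z)\le k\|z\|$, that has the following property. Whenever $a_0,r_0,\dots,a_l,r_l\in\mathbb R^n_+$ satisfy*
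$$S(a_{j+1}\oplus r_{j+1})\le\theta\,S(r_j),\qquad0\le j<l,\tag{14}$$
*one has*
$$\|a_0\oplus\dots\oplus a_l\|\le S(a_0\oplus r_0).\tag{15}$$

Here $a_j$ stands for the executed part of the $j$-th plan, and $r_j$ for its abandoned part.

**Proposition 7.2.** *If a $(\theta,k)$-gauge exists, then $\pi(p,q,\|\cdot\|)\le k/\theta$.*

*Proof.* Put $\rho=k/\theta$, and fix a problem and an initial condition $(t,x)$.

**Step 1.** We construct times $t=t_0\le t_1\le\cdots$ and trajectories $\xi_j=(\mathbf y_j,\mathbf c_j)\in\mathcal S(t,x)$ with
$$\|J(t_j;\xi_j)\|=V_j:=V(t_j,\mathbf y_j(t_j)).$$
Let $\xi_0$ be optimal. Given $\xi_j$, consider the inequality
$$S(J(s;\xi_j))\le\rho\,V(s,\mathbf y_j(s)),\tag{16}$$
which holds at $s=t_j$. If it holds on all of $[t_j,T]$, we stop. Otherwise let $t_{j+1}$ be the infimum of the times in $[t_j,T]$ at which it fails. By continuity, (16) holds on $[t_j,t_{j+1}]$, with equality at $t_{j+1}$.

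Put $r_j=J(t_{j+1};\xi_j)$, and obtain $\xi_{j+1}$ by replacing the tail of $\xi_j$ at $t_{j+1}$ by an optimal one. Since $\|r_j\|\le V_j$ by (4),
$$S(J(t_{j+1};\xi_{j+1}))\le kV_{j+1}=\theta S(r_j)\le\theta kV_j.\tag{17}$$
In particular $V_j\le\theta^jV_0$.

**Step 2.** Suppose that $\xi_l$ is defined, and let $s\in[t_j,t_{j+1}]$ with $j<l$. Put
$$a_j=K(s,t_{j+1};\xi_j),\qquad a_i=K(t_i,t_{i+1};\xi_i)\quad(j<i<l),\qquad a_l=J(t_l;\xi_l).$$
By (4) and (17), the sequence $a_j,r_j,\dots,a_{l-1},r_{l-1},a_l,0$ satisfies (14). Also $\xi_l$ agrees with $\xi_i$ on $[t,t_{i+1}]$ for $i<l$. Therefore (15) and (16) give
$$\|J(s;\xi_l)\|=\|a_j\oplus\dots\oplus a_l\|\le S(J(s;\xi_j))\le\rho\,V(s,\mathbf y_l(s)).$$
So $\xi_l$ satisfies the inequality in (5) on $[t,t_l]$.

**Step 3.** If the construction stops at $\xi_l$, then (16) covers $[t_l,T]$, and $\xi_l$ is $\rho$-consistent. If it never stops, note that $\|J(s;\xi_l)\|\le V_l\le\theta^lV_0$ for $s\ge t_l$. Thus $\xi_l$ satisfies (5) up to an additive error $\theta^lV_0$. Any cluster point of $(\xi_l)$ in the compact set $\mathcal S(t,x)$ is $\rho$-consistent. $\square$

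**Theorem 7.3.** *For every monotone norm, the following bounds hold.*

*(i) $\pi(p,q,\|\cdot\|)\le4$.*

*(ii) $\pi(0,n,\|\cdot\|)\le\rho_n$.*

*(iii) $\pi(n,0,\|\cdot\|)\le\rho_n$.*

*For the two classical norms, we have in addition:*

*(iv) $\pi(p,q,|\cdot|_\infty)\le\rho_{p+1}$.*

*(v) $\pi(p,q,|\cdot|_1)\le\rho_{q+1}$.*

*Proof.* To prove a bound $\rho_m$, it suffices by Proposition 7.2 and (2) to give a $(\theta,\gamma_m(\theta))$-gauge for every $\theta\in(0,1)$. We abbreviate $\gamma_m=\gamma_m(\theta)$. For a sequence satisfying (14), put $v_j=\|a_j\oplus r_j\|$. When $S$ is a multiple of the norm, (14) reads $v_{j+1}\le\theta\|r_j\|$, and hence
$$\|a_j\|\le v_j\le\theta^jv_0.\tag{18}$$

(i) Take $\theta=1/2$ and $S=2\|\cdot\|$. By (18), $\|a_0\oplus\dots\oplus a_l\|\le\sum_j\|a_j\|\le2v_0$. So $S$ is a $(1/2,2)$-gauge.

(ii) Take $S=\gamma_n\|\cdot\|$. Each coordinate of $a_0\oplus\dots\oplus a_l$ is attained by one of the $a_j$. This vector is thus bounded by a sum of at most $n$ of them, with distinct indices. By (18), its norm is at most $\gamma_nv_0$.

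(iii) and (iv). In case (iii), put
$$m=n,\qquad b(z)=\|z\|,\qquad c(z)=\sum_iz_i\|e_i\|.$$
In case (iv), put
$$m=p+1,\qquad b(z)=\max_{i\le p}z_i,\qquad c(z)=\sum_{i\le p}z_i+\max_{i>p}z_i.$$
In both cases, for all $a,z\in\mathbb R^n_+$,
$$b(z)\le\|z\|\le c(z)\le m\|z\|,\qquad b(a)+c(z)\le c(a\oplus z),\tag{19}$$
$$\|a\oplus z\|\le\|a\|\vee\big(b(a)+\|z\|\big).\tag{20}$$
Define
$$S(z)=\max\Big\{\sum_{j\ge0}\theta^j\mu_j\ :\ 0\le\mu_j\le\|z\|,\ \ \sum_{j\ge0}\mu_j\le c(z)\Big\}.$$
The weights $\theta^j$ decrease, so the maximum is attained at $\mu_j=\min\{\|z\|,(c(z)-j\|z\|)\vee0\}$. This sequence has $\mu_0=\|z\|$ and $\mu_j=0$ for $j\ge m$. Hence $S$ is continuous and $\|z\|\le S(z)\le\gamma_m\|z\|$.

If $(\mu_j)$ is admissible for $r$, then $(b(a),\mu_0,\mu_1,\dots)$ is admissible for $a\oplus r$, by (19). Therefore
$$b(a)+\theta S(r)\le S(a\oplus r).\tag{21}$$

We prove (15) by induction on $l$, the case $l=0$ being clear. Put $z=a_1\oplus\dots\oplus a_l$. The induction hypothesis and (14) give $\|z\|\le S(a_1\oplus r_1)\le\theta S(r_0)$. By (20) and (21),
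$$\|a_0\oplus z\|\le\|a_0\|\vee\big(b(a_0)+\theta S(r_0)\big)\le S(a_0\oplus r_0).$$

(v) Take $S=\gamma_{q+1}|\cdot|_1$. Let $b_j$ be the sum of the first $p$ coordinates of $a_j$, and put $v_j'=v_j-b_j$. Then $v_j'\ge|r_j|_1$, so $v_{j+1}\le\theta v_j'$. Also $v_j'$ is at least the sum of the last $q$ coordinates of $a_j$.

For each of these $q$ coordinates, choose an index $j$ at which it is largest, and let $I$ be the set of chosen indices. Put
$$A_j=\sum_{i=j}^lb_i+\sum_{i\in I,\ i\ge j}v_i',\qquad m_j=1+\#\{i\in I:i\ge j\}.$$
Then $|a_0\oplus\dots\oplus a_l|_1\le A_0$ and $m_0\le q+1$. It remains to show that $A_j\le\gamma_{m_j}v_j$. We argue by descending induction, starting from $A_{l+1}=v_{l+1}=0$. If $j\in I$, then $m_j=m_{j+1}+1$ and
$$A_j\le b_j+(1+\theta\gamma_{m_{j+1}})v_j'=b_j+\gamma_{m_j}v_j'.$$
If $j\notin I$, then $m_j=m_{j+1}$ and $A_j\le b_j+\theta\gamma_{m_j}v_j'$. In both cases $A_j\le\gamma_{m_j}v_j$. $\square$

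## 8 Extremal examples

In this section $\sigma=\|\cdot\|$. By Proposition 5.2, a tree with no good branch yields a staged problem with no $\rho$-consistent trajectory from $[0,0]$. Objectives that a construction does not use are set to zero.

### 8.1 The Chebyshev and weighted sum scalarizations

**Theorem 8.1.** *For all $p,q\ge0$ with $p+q\ge1$,*
$$\pi(p,q,|\cdot|_\infty)=\rho_{p+\min(q,1)},\qquad\pi(p,q,|\cdot|_1)=\rho_{q+\min(p,1)}.$$

*Proof.* The upper bounds are contained in Theorem 7.3. Let $\rho_m$ be the claimed value. We may suppose $m\ge2$. Fix $1\le\rho<\rho'<\rho_m$.

For each norm we define a statement $P(k)$, which provides a tree with $\nu\le1$ whose good branches all have cost of norm at least $k$. We prove $P(1)$, and we prove that $P(k)$ implies $P(\gamma_m(\theta))$, where $\theta=k/\rho'$. As long as $k\le\rho'$, (2) gives $\gamma_m(\theta)\ge(\rho_m/\rho')k$. So $P(k)$ holds for some $k>\rho'$, and the corresponding tree has no good branch.

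**Step 1: the norm $|\cdot|_\infty$.** We use the first $m$ objectives. Those with index smaller than $m$ are Bolza costs. Let $P(k)$ be the following statement: for each $i<m$ there is a tree $\mathcal T_i$ with $\nu(\mathcal T_i)\le1$ whose good branches all have $i$-th cost at least $k$. Single edges with labels $e_i$ prove $P(1)$.

Assume $P(k)$. Let $\mathcal B_m$ be a single edge with label $e_m$, and put
$$\mathcal B_j=e_j\cdot\Big(\mathcal B_{j+1}\sqcup\frac{\gamma_{m-j}(\theta)}{\rho'}\,\mathcal T_j\Big),\qquad j=m-1,\dots,1.$$
We claim that the good branches of $\mathcal B_j$ have $j$-th cost at least $\gamma_{m-j+1}(\theta)$. This is true for $j=m$. Suppose that it is true for $j+1$. Since $\gamma_{m-j}(\theta)>\rho\,\gamma_{m-j}(\theta)/\rho'$, Lemma 5.3 shows that a good branch of $\mathcal B_j$ passes through the scaled copy of $\mathcal T_j$. Its $j$-th cost is then at least
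$$1+k\,\gamma_{m-j}(\theta)/\rho'=\gamma_{m-j+1}(\theta),$$
as claimed.

The tree $\mathcal B_1$ has a branch of cost $e_1+\dots+e_m$, so $\nu(\mathcal B_1)\le1$. It is therefore the tree required by $P(\gamma_m(\theta))$ for $i=1$. The other trees are obtained by permuting the indices $1,\dots,m-1$.

**Step 2: the norm $|\cdot|_1$.** We use $m$ objectives, renumbered so that those with index smaller than $m$ are maximum running costs. Let $P(k)$ be the following statement: for each $i<m$ there is a tree $\mathcal T_i$ that has a branch of cost $e_i$, and whose good branches all have cost of norm at least $k$. Single edges again prove $P(1)$.

Assume $P(k)$. Let $\mathcal B_m$ be a single edge with label $e_m$, and put
$$\mathcal B_j=e_j\cdot\big(\mathcal T_j\sqcup\theta\,\mathcal B_{j+1}\big),\qquad j=m-1,\dots,1.$$
Since $e_j\oplus e_j=e_j$ for $j<m$, each $\mathcal B_j$ has a branch of cost $e_j$. Hence $\rho\,\nu(\theta\mathcal B_{j+1})\le\rho\theta<k$. By Lemma 5.3, the good branches of $\mathcal B_j$ pass through $\theta\mathcal B_{j+1}$.

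It follows that every good branch of $\mathcal B_1$ has cost at least $e_1+\theta e_2+\dots+\theta^{m-1}e_m$, a vector of norm $\gamma_m(\theta)$. Permuting the indices $1,\dots,m-1$ gives $P(\gamma_m(\theta))$. $\square$

### 8.2 Arbitrary monotone norms

Let $\pi^*(p,q)$ be the supremum of $\pi(p,q,\|\cdot\|)$ over all monotone norms.

**Theorem 8.2.**

*(i) $\pi^*(n,0)=\pi^*(0,n)=\rho_n<4$ for every $n\ge1$.*

*(ii) If $p\ge2$ and $q\ge2$, then $\pi^*(p,q)=4$. For $p=q=2$, this value is attained by the norm $\|z\|=(|z_1|+|z_3|)\vee(|z_2|+|z_4|)$.*

*(iii) $\displaystyle\max_{p+q=n}\pi^*(p,q)=\min(n,4)$ for every $n\ge1$.*

*Proof.* (i) This follows from Theorem 7.3(ii)–(iii) and Theorem 8.1.

(ii) The upper bound is Theorem 7.3(i). For the lower bound it suffices to treat $p=q=2$, since the norm can be extended by adding the absolute values of further coordinates. Fix $1\le\rho<\rho'<4$, and write $e_i'=e_{i+2}$ for $i=1,2$.

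Let $P(k)$ be the following statement: for all $i,l\in\{1,2\}$ there is a tree $\mathcal T_{i,l}$ that has a branch of cost at most $e_i'$, and whose good branches all have $l$-th cost at least $k$. A single edge with label $0$ proves $P(0)$. Assume $P(k)$, fix $i$ and $l$, and put
$$\mathcal A=e_i'\cdot\mathcal T_{i,i},\qquad\mathcal B=\frac{1+k}{\rho'}\,\big(e_l\cdot\mathcal T_{3-l,\,l}\big).$$

The tree $\mathcal A$ has a branch of cost at most $e_i'$. Its good branches have cost at least $ke_i+e_i'$, a vector of norm $1+k$. Since $\|e_l+e'_{3-l}\|=1$, we have $\rho\,\nu(\mathcal B)<1+k$. By Lemma 5.3, the good branches of $\mathcal A\sqcup\mathcal B$ pass through $\mathcal B$, so their $l$-th cost is at least $(1+k)^2/\rho'$.

Thus $P(k)$ implies $P((1+k)^2/\rho')$. The new parameter is positive and at least $(4/\rho')k$. Hence $P(k)$ holds for some $k>\rho$. Then $\mathcal T_{1,1}$ has no good branch, because $\nu(\mathcal T_{1,1})\le1$.

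(iii) The upper bound follows from Theorems 4.2 and 7.3(i). The lower bound follows from (i) for $n\le3$, where $\rho_n=n$, and from (ii) for $n\ge4$. $\square$

### 8.3 Memoryless feedback

The procedure of Section 7 remembers its current plan. The last example shows that no bound independent of $n$ holds without memory. It adapts the adversary argument for online set cover, see [1]. Since a synthesis may be arbitrarily irregular, it could try to store information in the position. What limits this is that trajectories of a synthesis on a line cannot cross.

**Theorem 8.3.** *Let $p=0$ and $q=n$, and take the norm $|\cdot|_1$. There is a staged problem in which no synthesis has a factor smaller than $n$.*

*Proof.* **Step 1.** Let $A\subset\{1,\dots,n\}$ be nonempty. Divide $\mathbb R$ into the closed cells $[l/\#A,(l+1)/\#A]$, $l\in\mathbb Z$, and label them cyclically by the elements of $A$. Choose a smooth 1-periodic map $G_A:\mathbb R\to[0,1]^n$ with two properties. Its $i$-th coordinate equals 1 on every cell labelled $i$, and $G_A=e_i$ at the midpoint of such a cell.

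Next choose an integer $L$ and a smooth $L$-periodic map $G:\mathbb R\to[0,1]^n$ that agrees with each $G_A$ on some interval $[\kappa-1,\kappa+2]$, with $\kappa\in\mathbb Z$ depending on $A$. Every closed interval of length $L+3$ contains such an interval for every $A$. Consider the staged problem with
$$D=n,\qquad d_j=(4n(L+3))^j,\qquad h_j(\zeta)=G(\zeta/d_j),$$
and put $d_0=1$.

**Step 2.** Fix a synthesis, and let $X_j(\zeta)$ be the position at time $3j$ of its trajectory from $[j-1,\zeta]$. Two such trajectories coincide from the moment they meet. By the intermediate value theorem, $X_j$ is nondecreasing.

Put $A_{n+1}=A_n=\{1,\dots,n\}$. For $j=n,\dots,0$, we construct sets $A_j\subset A_{j+1}$ with $\#A_j=j$, and closed intervals $I_j$ of length $(L+3)d_j$, such that for every $\zeta\in I_j$:

- (a) the trajectory of the synthesis from $[j,\zeta]$ has $i$-th cost at least 1 for all $i\notin A_j$;
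- (b) for each $i\in A_{j+1}$, some trajectory from $[j,\zeta]$ has cost at most $e_i$.

For $j=n$, any interval of the required length will do. Suppose that $I_j$ and $A_j$ are given, with $j\ge1$. The interval $I_j$ contains an interval $d_j[\kappa-1,\kappa+2]$ on which $h_j=G_{A_j}(\cdot/d_j)$. This interval consists of $3j$ scaled cells, and $X_j$ maps $d_j[\kappa,\kappa+1]$ into it.

By monotonicity, the preimages of these cells in $d_j[\kappa,\kappa+1]$ are intervals. One of them has length at least $d_j/(3n)$. It contains a closed interval $I_{j-1}$ of length $d_j/(4n)=(L+3)d_{j-1}$. Let $i^*$ be the label of the corresponding cell, and put $A_{j-1}=A_j\setminus\{i^*\}$.

From $I_{j-1}$, the synthesis pays 1 in the coordinate $i^*$ and arrives in $I_j$. By (9), this proves (a) for $j-1$. For (b), let $i\in A_j$. Move to the midpoint of the cell labelled $i$ in $d_j[\kappa,\kappa+1]$, where the cost is $e_i$, and continue as in (b) for $j$. The total cost is at most $e_i\oplus e_i=e_i$.

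**Step 3.** Let $\zeta\in I_0$. Since $A_0=\emptyset$, the cost of the synthesis from $[0,\zeta]$ has norm at least $n$. Since $A_1\ne\emptyset$, we have $V[0,\zeta]\le1$. $\square$

## 9 Conclusion

For the bi-objective problem of [9], with nonnegative costs and convexified dynamics, we have determined the worst-case cost of working without auxiliary variables. A single control problem in the original state space yields a synthesis with factor 2. For every monotone norm, smooth examples show that no smaller factor can be guaranteed along all tails, by this or any other method.

With $n$ objectives, the two requirements separate. In the worst case over problems, norms and natures of the objectives, memoryless feedback loses exactly the factor $n$, while time consistency costs exactly $\min(n,4)$. The value 4 is reached with two objectives of each nature, and never with objectives of a single nature.

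One family of worst-case constants is not determined here. When $\min(p,q)=1$ and $n\ge4$, Theorem 8.1 gives the exact price of the two classical scalarizations, but for the worst norm we only obtain $\rho_n\le\pi^*(p,q)\le4$.
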